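# Order-Optimal Bayesian Differential Privacy over All Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian differential privacy (BDP) protects each record of a correlated database against adversaries who know the data distribution and any subset of the other records. Known guarantees for Markov chains deteriorate when the chain mixes slowly or has small transition probabilities. We show that this dependence can be removed. Every Markov chain on $k$ states can be released, with each record wrong with probability at most $\delta$, under $\varepsilon$-BDP with $\varepsilon=O(\log(k/\delta))$. The constant is absolute. The chain may have any length, and its transitions may vary with time and contain zeros. Independent records already require $\varepsilon=\Omega(\log(k/\delta))$, so Markov correlation costs at most a constant factor in the budget. Our mechanism uses correlated noise, and this is necessary: on a three-state chain, every accurate local mechanism needs a budget linear in the length. The Markov assumption is also needed, since on a binary chain of order two every accurate mechanism needs a linear budget.

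## 1 Introduction

Differential privacy (DP) [5] limits the effect of one record on a published output. When records are correlated, the output can still expose a record through the records that depend on it [9]. Bayesian differential privacy [14], an instance of the Pufferfish framework [10], bounds this indirect leakage too, whichever other records the adversary knows. How much accuracy does the stronger guarantee cost?

Chakrabarti, Gao, Saraf, Schoenebeck and Yu [2] studied this question for the release of a sanitized time series. They analyzed independent bit flips on stationary, lazy, binary Markov chains. They asked about general finite state spaces and about correlated noise, and they suggested suppressing the most revealing outputs.

Larger state spaces bring a new difficulty. A state can combine a slow variable, such as a person's city, with a fast one, such as their position in that city. An accurate release must report the fast variable at nearly every step, and each report adds evidence about the slow one. There can be many such time scales. Moreover, BDP must hold for every output, even when the adversary conditions on events of arbitrarily small probability. It is therefore unclear whether any finite budget suffices for all chains on a given state space.

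### 1.1 Our Contribution

We determine the worst-case budget for releasing a Markov chain, up to an absolute constant. With $k$ states and error probability $\delta$ per record, it is
$$\Theta(\log(k/\delta)),$$
the same order as for independent records (Theorem 1). Nothing is assumed about stationarity, mixing, reversibility or positivity. The mechanism is non-interactive and runs in polynomial time. It draws a decoy trajectory that usually follows the data, and publishes a set of points on the decoy in which every pair is plausible under the prior.

Two lower bounds mark the limits of this result. Independent noise can require $\varepsilon=\Omega(n)$ on a three-state chain of length $n$, where our mechanism needs $O(1)$ (Theorem 2). If a record may depend on the previous two records, then all mechanisms can require $\varepsilon=\Omega(n)$ (Theorem 3).

The constant in Theorem 1 is large, and we have not optimized it. The theorem settles the order of the budget needed for accurate release. It says nothing about budgets close to zero.

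### 1.2 Related Work

Most earlier guarantees convert a DP parameter into a BDP parameter. Zhao, Zhang and Poor [17] and Lange, Guerra-Balboa, Parra-Arnau and Strufe [11] do this for Markov chains, with losses that depend on ratios of transition probabilities. Ghosh and Kleinberg [7] give related conversions for positively affiliated and weakly dependent priors. The Markov Quilt Mechanism of Song, Wang and Chaudhuri [13] answers queries with noise governed by the decay of correlations.

The closest work is [2], whose release problem we adopt. Its analysis reduces BDP to the adversary who knows no records. That reduction can fail (see Section 4), so we treat all adversaries directly.

Redaction mechanisms [12, 15, 16] erase parts of a Markov trajectory to protect designated records. We also use erasures, but we protect all records at once. Mechanisms that output a feasible trajectory which tends to follow the true one appear in [1, 3], with DP guarantees. Letting two chains move together after they meet is Doeblin's coupling [4]. We know of no earlier bound for $k$-state chains that is independent of both the length and the transition probabilities.

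**Roadmap.** Section 2 fixes notation. Section 3 describes the mechanism, outlines its analysis and states the lower bounds. Section 4 compares with earlier guarantees. Appendix A contains the full proofs.

## 2 Preliminaries

### 2.1 Markov Chains

Let $X=(X_1,\dots,X_n)$ be a Markov chain on $[k]$ with a publicly known law. The initial distribution and the $n-1$ transition matrices are arbitrary. We append constants $X_0=X_{n+1}=1$. Write $\pi_t$ for the law of $X_t$ and $\pi_{s,t}$ for the law of $(X_s,X_t)$. For $s\le t$, define the $k\times k$ matrix
$$T_{s,t}(u,v)=\frac{\pi_{s,t}(u,v)}{\sqrt{\pi_s(u)\pi_t(v)}},$$
with the convention $0/0=0$ here and in sums over states.

Denote singular values by $\sigma_1\ge\dots\ge\sigma_k$, and put $\sigma_{k+1}=0$. We have $\sigma_1(T_{s,t})=1$, and $T_{s,t}T_{t,r}=T_{s,r}$ for $s\le t\le r$. Hence enlarging $[s,t]$ can only decrease each $\sigma_j(T_{s,t})$. We also use the fact that $\sigma_1\cdots\sigma_j$ is submultiplicative over matrix products [8, Theorem 3.3.4]. Finally, set
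$$\chi(s,t)=\|T_{s,t}\|_F^2=\mathbb E\sum_v\frac{\Pr[X_t=v\mid X_s]^2}{\pi_t(v)}. \tag{1}$$

### 2.2 Bayesian Differential Privacy

**Definition 1** ([14]). A mechanism with output $Z$ is *$\varepsilon$-BDP* if
$$\Pr[Z=z\mid X_i=x_i,\ X_K=x_K]\le e^\varepsilon\Pr[Z=z\mid X_i=x_i',\ X_K=x_K]$$
for every output $z$, every $i\in[n]$, every $K\subseteq[n]\setminus\{i\}$, and all values for which both conditioning events have positive probability.

**Definition 2.** A mechanism with output $(Z_1,\dots,Z_n)$ has *noise at most $\delta$* if $\Pr[Z_t\ne X_t]\le\delta$ for every $t$.

Both probabilities are over the data and the mechanism. We allow an erasure symbol $\bot$, which counts as an error. Replacing it by any fixed state preserves both guarantees.

## 3 An Order-Optimal Mechanism for Every Markov Chain

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $n\ge1$ and $0<\delta\le1/4$. Every Markov chain of length $n$ on $[k]$ admits a mechanism with noise at most $\delta$ that is $\varepsilon$-BDP for*
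$$\varepsilon=C\ln(k/\delta).$$
*For independent uniform records, every $\varepsilon$-BDP mechanism with noise at most $\delta$ has $\varepsilon\ge\frac12\ln(k/\delta)$.*

### 3.1 The Mechanism

Let $C_0$ be a sufficiently large absolute constant, and put
$$\lambda=\Big(\frac{\delta}{C_0k}\Big)^{10},\qquad \gamma=\lambda^2,\qquad \eta=\lambda^9,\qquad \xi=\lambda^{20},$$
$$J=20,\qquad M=\lceil1/\lambda\rceil,\qquad N=\lceil(k+1)\xi^{-1}\ln(1/\xi)\rceil .$$
Note that $k\le\lambda^{-1/10}$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

**Cells.** We first separate the time scales of the chain, without looking at the data. A *cell of level $j$* will be an interval $[l,r]$ with $\sigma_j(T_{l,r})\ge1-\xi$. The root cell $[0,n+1]$ has level 1.

In a cell of level $j$, put $a_0=l$. For as long as one exists, let $a_{i+1}$ be the first time $t\in(a_i,r]$ with $\sigma_{j+1}(T_{a_i,t})<1-\xi$. The *grid* of the cell consists of $l$, $r$, and the times $a_i-1$ and $a_i$ for $i\ge1$. Put $b_i=a_{Ni}$.

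Submultiplicativity gives $\sigma_{j+1}(T_{b_i,b_{i+1}})^{j+1}\le(1-\xi)^N\le\xi^{k+1}$. Therefore, for $l\le s<t\le r$,
$$\chi(s,t)\ge j-2k\xi,\qquad\text{and}\qquad\chi(s,t)\le j+k\xi\ \text{ if }[s,t]\text{ contains two of the }b_i. \tag{2}$$

Choose a uniformly random offset modulo $M$ for the cell. For each $i$ congruent to the offset such that $b_i$ and $b_{i+J+1}$ exist, call the open interval $(b_i,b_{i+J+1})$ a *margin*. Its *trial times* are $b_{i+1},\dots,b_{i+J}$. All other times in the margin are *deleted*.

The *children* of the cell are the intervals between consecutive grid times that have length at least 2 and do not overlap a margin. By construction they are cells of level $j+1$, and we recurse on them. At level $k$ every time is a grid time, so there are at most $k$ levels.

**Paths.** A *node* is a pair $p=(t,u)$ such that $t$ is not deleted and $\pi_t(u)\ge\lambda$. We write $t(p)=t$. A *path* is a sequence of nodes with increasing times, and two consecutive nodes of a path form a *hop*. The *source* is $(0,1)$ and the *sink* is $(n+1,1)$. Nodes $(s,u)$ and $(t,v)$ are *compatible* if $\pi_{s,t}(u,v)\ge\lambda^5$.

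**Anchors.** Given a path $y$ from source to sink, the following deterministic procedure selects pairwise compatible nodes of $y$, called *anchors*. Start with the source and the sink as anchors, and call Cell on the root.

> **Cell$(l,r)$**
>
> 1. *Cell test* (skipped if the cell has no margins). Take the earliest node of $y$ in each margin. If some margin contains no node of $y$, or if these nodes together with the current anchors are not pairwise compatible, return. Otherwise make these nodes anchors.
> 2. For each pair $s<t$ of anchor times in $[l,r]$ that are now consecutive, from left to right, call Bisect$(s,t)$.
>
> **Bisect$(s,t)$**
>
> 1. *Point test.* Suppose $(s,t)$ contains grid times of the current cell that lie outside its margins, and let $m$ be their lower median. If $y$ has a node at time $m$ that is compatible with all current anchors, make it an anchor and call Bisect$(s,m)$ and Bisect$(m,t)$. Otherwise return.
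> 2. If there are no such grid times and $[s,t]$ is a child, call Cell$(s,t)$.

A *window* is an open interval that is the argument of a call for some choice of test outcomes and of one trial time in each margin. The set of windows does not depend on $y$.

Each bisection runs over $O(NM)$ grid times, and its two endpoints can be chosen in at most $J^2$ ways. So each time lies in at most
$$H=O(k\log(1/\lambda))$$
windows. Also, for each time $t$ outside all margins, there is a fixed list of at most $k$ cell tests and $H$ point tests whose success makes $t$ an anchor time. The margins are what keep $H$ independent of $n$.

**The trace.** Toss an independent coin for each window, with heads probability $\eta$. A time is *blank* if it lies in a window whose coin shows heads. This has probability at most $H\eta\le\lambda^8$. The *trace* $W$ is the path formed by those pairs $(t,X_t)$ that are nodes and whose times are not blank.

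Given $p\in W$, all windows containing $t(p)$ show tails, and every other window lies on one side of $t(p)$. Hence $W$ is a Markov chain on the nodes. Let $h$ be its transition kernel. Let $G(p,q)$ be the probability that the $h$-chain started at $p$ visits $q$, and let $\mu(p)=\Pr[p\in W]$. Then
$$\mu(p)\ge\lambda/2,\qquad\text{and}\qquad\Pr[p,q\in W]\ge\lambda^5/2\ \text{ for compatible }p,q. \tag{3}$$

**Censored hops.** In a very long cell, the trace is likely to jump over some margin. We forbid the decoy from making certain such jumps. For a cell $[l,r]$ with margins, let $c_-$ and $c_+$ be its first and last trial times. The cell *censors* the hop from $(s,u)$ to $(t,v)$ if all of the following hold:

- the two nodes are compatible;
- $c_-\le s<t\le c_+$, and all trial times of some margin of the cell lie strictly between $s$ and $t$;
- $\Pr[\pi_l(X_l)\ge\sqrt\lambda\mid X_s=u]\ge1/2$.

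A hop is *censored* if some cell censors it. Let $f(p)$ be the total $h$-probability of the censored hops out of $p$. Lemma 1 below shows that $f(p)$ is small. Define
$$h'(p,q)=\frac{h(p,q)\,\mathbf 1[(p,q)\text{ is not censored}]}{1-f(p)} .$$

> **Algorithm 1: Decoy Mechanism**
>
> **Input:** data $X_1,\dots,X_n$, the law of the chain, and a noise level $\delta$.
>
> 1. Draw the offsets and the coins, and form the trace $W$.
> 2. Grow a *decoy* path $Y$ from the source to the sink. Suppose $Y$ is at $p$. If $p\in W$ and the hop of $W$ out of $p$ is not censored, copy that hop with probability $1-\gamma$. In every other case, draw the next node from $h'(p,\cdot)$.
> 3. Select the anchors of $Y$. Output $Z_t=u$ if $(t,u)$ is an anchor, and $Z_t=\bot$ if there is no anchor at time $t$.

The algorithm takes time polynomial in $n$ and $k$ when arithmetic operations and random draws have unit cost. Indeed, $h=I-G^{-1}$, and for $s<t$ we have $G((s,u),(t,v))=\Pr[X_t=v\mid X_s=u](1-\eta)^w$, where $w$ counts the windows containing $t$ but not $s$.

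### 3.2 Proof Outline for Theorem 1

We first show that the data stays close to the decoy, conditionally on *every* possible decoy. This gives the noise bound. We then factor the likelihood of an output over the gaps between its anchors. The main step shows that averaging over a stretch of unknown records neutralizes all the factors in that stretch, however many there are. The offsets are fixed throughout, except in Lemma 3.

**Lemma 1.** *For every time $\tau$, the probability that $W$ takes a censored hop $(p,q)$ with $t(p)\le\tau<t(q)$ is $O(k\lambda^8)$. In particular, $f(p)\le\lambda^2$ for every $p$.*

Call a path $y$ *admissible* if $h'>0$ on all its hops. For such a path, define a kernel $h^y$ that equals $h$ except at the non-final nodes $p$ of $y$. If $p^+$ is the successor of $p$ in $y$, put
$$h^y(p,q)=(1-\gamma)(1-f(p))\,\mathbf 1[q=p^+]+h(p,q)\cdot\begin{cases}1&\text{if }(p,q)\text{ is censored},\\ \gamma&\text{otherwise.}\end{cases} \tag{4}$$
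These entries sum to one over $q$.

**Lemma 2.** *(a) The decoy $Y$ is a Markov chain with kernel $h'$. Given $Y=y$, the trace is a Markov chain with kernel $h^y$. The same holds if both paths are started at any common node.*

*(b) If $p$ precedes $q$ on an admissible path $y$, then the $h^y$-chain started at $p$ visits $q$ with probability at least $1-3\lambda$.*

**Lemma 3.** *Algorithm 1 has noise at most $\delta$.*

Now fix a possible output $z$. Let its anchors be $\zeta_0,\dots,\zeta_d$, at times $0=t_0<\dots<t_d=n+1$. Write $A\lesssim B$ if $A\le\lambda^{-c}B$ for an absolute constant $c$, and $A\asymp B$ if also $B\lesssim A$. For matrices these relations are entrywise.

**Lemma 4.** *There are constants $\rho_j>0$ and functions $g_j\asymp1$ such that*
$$\Pr[Z=z\mid W=\omega]=\prod_{j=0}^{d-1}\rho_j\,g_j(\omega).$$
*The function $g_j$ depends only on the hops of $\omega$ that start in $[t_j,t_{j+1})$. It equals 1 if there are no such hops.*

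Let $V_j$ be the set of nodes with time at least $t_j$. For $u\in V_j$ and $v\in V_{j+1}$, let $P_j(u,v)$ be the probability that the $h$-chain from $u$ first enters $V_{j+1}$ at $v$. If $u\in V_{j+1}$ already, it enters at $u$. Define $Q_j(u,v)$ in the same way, but weight each path by $g_j$.

**Lemma 5.** *For all $\alpha\le\beta$, we have $Q_\alpha\cdots Q_\beta\asymp P_\alpha\cdots P_\beta$. The implied constant does not depend on the number of factors.*

Fix an adversary, and consider the nearest known record on each side of the target. The factors $g_j$ beyond these two records carry no information about the target. By Lemma 5, the factors between them average out, apart from at most six. Each of those six is $\asymp1$, so the privacy loss is $O(\log(1/\lambda))=O(\log(k/\delta))$. The details are in Appendices A.1–A.6.

### 3.3 Is Correlated Noise Necessary?

A *local* mechanism draws each $Z_t$ independently from a distribution that depends only on $t$ and $X_t$. We allow arbitrary finite output alphabets, and an estimator may use all of $Z$.

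**Theorem 2.** *Consider the chain on $\{0,1,2\}$ with uniform initial distribution and transition matrix*
$$\begin{pmatrix}1&0&0\\0&3/4&1/4\\0&1/4&3/4\end{pmatrix}.$$
*If a local mechanism is $\varepsilon$-BDP and every $X_t$ can be estimated from its output with error probability at most $1/16$, then $\varepsilon\ge(n-3)/1024$.*

Theorem 1 achieves the same accuracy with a constant budget. Randomized response achieves it with budget $O(n)$ on any three-state chain, so this separation has the largest possible order. The proof is in Appendix A.7.

### 3.4 Can the Chain Have Longer Memory?

A chain of order two becomes an ordinary chain if we pair up adjacent records. However, an adversary can then know half of each of many consecutive states, and Theorem 1 does not cover such knowledge. No mechanism can cover it with a bounded budget.

**Theorem 3.** *Let $n=2m$. Let $X_1=X_3=\dots=X_{n-1}=S$ for a uniform bit $S$. Given $S$, let $X_2,X_4,\dots,X_n$ be independent bits with mean $1/2$ if $S=1$ and mean $1/4$ if $S=0$. Every $\varepsilon$-BDP mechanism with noise at most $1/8$ has $\varepsilon\ge n/2048$.*

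This distribution is also a Markov random field on a tree of maximum degree three. So Theorem 1 does not extend from paths to bounded-degree trees. The proof is in Appendix A.8.

## 4 Comparison to Previous BDP Results

Randomized response has noise $\delta$ and DP parameter $\varepsilon_0=\ln\frac{(k-1)(1-\delta)}{\delta}$. The standard ways to turn this into a BDP guarantee compare with Theorem 1 as follows.

| Method | Chains covered | Budget at noise $\delta$ |
|---|---|---|
| Group privacy [5] | all | $n\varepsilon_0$ |
| Additive conversions [11, 17] | stationary, transition probabilities in $[p_{\min},p_{\max}]$ with $p_{\min}>0$ | $\varepsilon_0+O(\log(p_{\max}/p_{\min}))$ |
| Theorem 1 | all | $O(\varepsilon_0)$ |

For weakly correlated chains the conversions have much better constants. However, a general conversion from DP to BDP applies in particular to randomized response. By Theorem 2, no such conversion can give a bound that is uniform over chains.

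We also note why we avoid the reduction in Theorem 2 of the arXiv version of [2], which says that knowing fewer records never lowers the privacy loss. Take the symmetric binary chain with $n=3$ and switching probability $1/4$. Flip each bit independently with probability $0.01$, and let the target be $X_1$. An adversary who knows nothing faces likelihood ratios of at most $99\cdot3$. An adversary who knows $X_3=1$ and sees the output $000$ faces the ratio $99\cdot0.5/0.108>99\cdot4.6$. Known records that disagree with the output can thus increase the loss.

## 5 Conclusion

The budget needed to release a Markov chain accurately under BDP is at most a constant multiple of the budget needed for independent uniform records. Achieving this requires correlated noise, and the statement fails for chains of order two.

Three questions remain. The first is the best constant in Theorem 1, and in particular whether it tends to one as $\delta\to0$. The second is how much accuracy is possible, uniformly over chains, when $\varepsilon$ is close to zero. The third is what can be done online, since Algorithm 1 reads the whole series before releasing anything.

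## A Detailed Proofs

### A.1 Proof of Lemma 1

A cell that censors such a hop contains $[\tau,\tau+1]$, and there are at most $k$ such cells. Fix one, say $[l,r]$. The hop must pass over all trial times of one of at most three margins: the last margin whose trial times are all at most $\tau$, the first whose trial times all exceed $\tau$, and the one between these two if it exists.

Fix such a margin, with trial times $c_1<\dots<c_J$. Let $E$ be the event that $W$ passes over it by a hop that this cell censors. It suffices to show that $\Pr[E]=O(\lambda^8)$.

Given that $W$ takes a particular hop out of $(s,u)$ with $s\ge l$, the law of $X_l$ is its law given $X_s=u$. The third condition in the definition of censoring therefore gives
$$\Pr[E]\le2\Pr[E,\ \pi_l(X_l)\ge\sqrt\lambda]\le2JH\eta+2\Pr[A_J].$$
Here $A_i$ is the event that $\pi_l(X_l)\ge\sqrt\lambda$ and that $\pi_{c}(X_{c})<\lambda$ for each $c\in\{c_1,\dots,c_i\}$.

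When $\pi_l(X_l)\ge\sqrt\lambda$, every time $c$ satisfies
$$\Pr[\pi_c(X_c)<\lambda\mid X_l]\le k\lambda/\sqrt\lambda\le\lambda^{2/5}.$$
In particular, $\Pr[A_1]\le\lambda^{2/5}$. For consecutive trial times $c<c'$, the Markov property, (1) and (2) give
$$\mathbb E\sum_v\frac{(\Pr[X_{c'}=v\mid X_c]-\Pr[X_{c'}=v\mid X_l])^2}{\pi_{c'}(v)}=\chi(c,c')-\chi(l,c')\le3k\xi .$$
By Cauchy–Schwarz, the expected $\ell_1$ distance between these two conditional laws is at most $\sqrt{3k\xi}\le\lambda^9$. Hence $\Pr[A_{i+1}]\le\lambda^{2/5}\Pr[A_i]+\lambda^9$. It follows that $\Pr[A_J]\le\lambda^8+J\lambda^9$, as required.

Finally, taking $\tau=t(p)$ gives $\mu(p)f(p)=O(k\lambda^8)$. So $f(p)\le\lambda^2$ by (3). ∎

### A.2 Proof of Lemma 2

(a) For a kernel $\kappa$ and a path $\omega$, write $\kappa(\omega)$ for the product of $\kappa$ over the hops of $\omega$. Suppose a node $p$ has successor $q$ in $\omega$ and successor $q'$ in an admissible path $y$. Put
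$$\psi(p)=\begin{cases}1&\text{if }(p,q)\text{ is censored},\\ \gamma+(1-\gamma)\mathbf 1[q=q']/h'(p,q')&\text{otherwise.}\end{cases}$$
Let $\ell_y(\omega)$ be the product of $\psi(p)$ over all such common nodes. Step 2 of Algorithm 1 and equation (4) give, respectively,
$$\Pr[Y=y\mid W=\omega]=h'(y)\,\ell_y(\omega),\qquad h^y(\omega)=h(\omega)\,\ell_y(\omega). \tag{5}$$
So the joint law of $(W,Y)$ is $h'(y)h^y(\omega)$. Since $h^y$ is stochastic, this proves (a). The starting node played no role.

(b) Let $\theta=t(q)$. For a node $v$, let $A(v)$ be the probability that the $h$-chain from $v$ visits no node of $y$ with time at most $\theta$, where $v$ itself counts as visited. The $h^y$-chain has the same avoidance probability, because the two kernels agree off $y$.

Decompose according to the last node $p'$ of $y$ that is visited up to time $\theta$. By (4), the probability of missing $q$ is at most
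$$\sum_{p'\in y,\ t(p')<\theta}\ \sum_v\big(\gamma+\mathbf 1[(p',v)\text{ is censored}]\big)\,h(p',v)A(v). \tag{6}$$

Now run an ordinary $h$-chain from the source. Let $L$ be the time of its last visit to $y$ up to time $\theta$, with $L=-\infty$ if there is none. Then
$$\Pr[L=t(p')]=\mu(p')\sum_vh(p',v)A(v).$$
These probabilities sum to at most one. By (3), the terms of (6) with coefficient $\gamma$ therefore contribute at most $2\gamma/\lambda=2\lambda$.

Let $(p',v)$ be a censored hop in (6). If the ordinary chain visits $p'$ and $v$, and avoids $y$ from $v$ until time $\theta$, then $t(p')\le L<t(v)$. The nodes $p'$ and $v$ are compatible, so (3) gives
$$A(v)\le2\lambda^{-5}\Pr[t(p')\le L<t(v)].$$
The remaining terms of (6) thus contribute at most
$$4\lambda^{-6}\sum_\tau\Pr[L=\tau]\sum_{\substack{(p',v)\text{ censored}\\ t(p')\le\tau<t(v)}}\mu(p')h(p',v).$$
By Lemma 1, this is $O(k\lambda^2)$, which is at most $\lambda$. ∎

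### A.3 Proof of Lemma 3

Condition on $Y=y$. By Lemma 2 and (4), the trace contains any specified node, pair of nodes, or hop of $y$ with probability at least $1/2$. Hence, for any fixed collection $\mathcal B$ of nodes, pairs and hops,
$$\Pr[Y\text{ contains a member of }\mathcal B]\le2\Pr[W\text{ contains a member of }\mathcal B]. \tag{7}$$

**Point tests.** Call a time $m$ *good* for a path if the path has a node $(m,v)$, and $\pi_{s,m}(u,v)\ge\lambda^2$ for all its other nodes $(s,u)$.

Trial times and the times of point tests are never deleted. For an undeleted time $m$, the trace has no node at $m$ with probability at most $k\lambda+H\eta$. For each $v$, stopping at the first offending time $s$ shows that
$$\Pr\big[X_m=v,\text{ and }\Pr[X_m=v\mid X_s]<\lambda\text{ for some }s<m\big]\le\lambda .$$
The reversed chain gives the same bound for $s>m$. Outside these events, $m$ is good for $W$, because every node has marginal probability at least $\lambda$.

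So $m$ fails to be good for $W$ with probability at most $4k\lambda$. Such a failure is witnessed by a hop or by a pair. By (7), $m$ fails to be good for $Y$ with probability at most $8k\lambda$. A point test at a good time succeeds.

**Cell tests.** Fix a cell $[l,r]$ with margins. Consider three defects that a path may have.

1. One of $c_-$ and $c_+$ is not good.
2. It has a node $(s,u)$ with $s\ge l$ and $\Pr[\pi_l(X_l)<\sqrt\lambda\mid X_s=u]>1/2$.
3. It has nodes $(s,u)$ and $(t,v)$ such that $[s,t]\subseteq[c_-,c_+]$ contains two trial times and $\pi_{s,t}(u,v)<\lambda^3$.

We bound the probability of each defect for $W$. The first has probability at most $8k\lambda$. For the second, the process $\Pr[\pi_l(X_l)<\sqrt\lambda\mid X_s]$, $s\ge l$, is a nonnegative backward martingale with mean at most $k\sqrt\lambda$. So the second defect has probability at most $2k\sqrt\lambda$.

For the third, define the vectors
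$$F_t(u)=\Big(\Pr[X_r=w\mid X_t=u]\big/\sqrt{\pi_r(w)}\Big)_{w\in[k]} .$$
By Cauchy–Schwarz, each has norm at least one. The process $F_t(X_t)$ is a martingale, and $\mathbb E\|F_t(X_t)\|^2=\chi(t,r)$. Doob's inequality and (2) give
$$\Pr\Big[\max_{l\le t\le c_+}\|F_t(X_t)-F_l(X_l)\|>\tfrac12\Big]\le4\big(\chi(c_+,r)-\chi(l,r)\big)\le12k\xi .$$
Outside this event, $\langle F_s(X_s),F_t(X_t)\rangle\ge1/2$ for all $s,t\in[l,c_+]$.

Let $s<t$ be as in the third defect, and put $A=T_{s,t}$ and $B=T_{t,r}$. Since $0\preceq I-BB^\top\preceq I$,
$$\|A-ABB^\top\|_F^2\le\operatorname{tr}\big(A(I-BB^\top)A^\top\big)=\chi(s,t)-\chi(s,r)\le3k\xi .$$
The $(u,v)$ entry of $ABB^\top=T_{s,r}T_{t,r}^\top$ is $\sqrt{\pi_s(u)\pi_t(v)}\,\langle F_s(u),F_t(v)\rangle$. Consequently,
$$\pi_{s,t}(u,v)\ge\pi_s(u)\pi_t(v)\langle F_s(u),F_t(v)\rangle-\sqrt{3k\xi}.$$
For nodes of $W$, outside the exceptional event, the right side is at least $\lambda^2/2-\lambda^9\ge\lambda^3$. So the third defect has probability at most $12k\xi$.

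By (7), the decoy has one of the three defects with probability $O(k\sqrt\lambda)$. Suppose it has none. Then it has nodes at $c_-$ and $c_+$. If it had no node in some margin, its hop over that margin would meet all three conditions for censoring, which is impossible. So every margin contains a node of $Y$. The selected nodes are pairwise compatible because the third defect is absent.

It remains to compare a selected node $(c,v)$ with an earlier anchor $(s,u)$. We have $s\le l$ or $s\ge r$. Suppose $s\le l$, and let $(c_-,w)$ be the node of $Y$ at time $c_-$. Then
$$\pi_{s,c}(u,v)\ge\pi_{s,c_-}(u,w)\Pr[X_c=v\mid X_{c_-}=w]\ge\lambda^2\cdot\lambda^3 .$$
The case $s\ge r$ is symmetric, using $c_+$. So the cell test succeeds.

**Total error.** Over the random offsets, a given time $t$ lies in some margin with probability at most $k(J+1)/M$. Otherwise, it is an anchor time unless one of at most $H$ point tests or $k$ cell tests fails. The anchors are a function of $Y$. So by Lemma 2, an anchor at time $t$ is missing from $W$ with conditional probability at most $3\lambda$. Altogether,
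$$\Pr[Z_t\ne X_t]\le\frac{k(J+1)}M+8Hk\lambda+O(k^2\sqrt\lambda)+3\lambda=O(k^2\sqrt\lambda).$$
This is at most $\delta$ when $C_0$ is large. ∎

### A.4 Proof of Lemma 4

The output $z$ determines the whole run of the selection procedure. Indeed, a test succeeded exactly when its window contains an anchor of $z$, and the nodes it added can be read from $z$.

A path $y$ through all the anchors of $z$ produces this same run if and only if two kinds of condition hold.

- Each test that failed must fail on $y$. The window of such a test is one of the gaps $(t_j,t_{j+1})$.
- For each anchor selected in a margin, $y$ must have no earlier node in that margin.

Given $z$, each condition concerns the part of $y$ in a single gap. So there are sets $E_j$ of admissible paths from $\zeta_j$ to $\zeta_{j+1}$ such that the decoys producing $z$ are exactly the concatenations of members of $E_0,\dots,E_{d-1}$.

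We claim that the direct hop $(\zeta_j,\zeta_{j+1})$ belongs to $E_j$. It meets both kinds of condition, since it has no intermediate nodes. Suppose some cell censored it. Then $\zeta_j$ lies in the interior of that cell, so the test of that cell succeeded. Every margin of the cell then contains an anchor at a trial time, and no hop between consecutive anchors passes over it. This is a contradiction, so the hop is not censored.

Moreover, $(t_j,t_{j+1})$ is a window. The trace takes the direct hop whenever it contains both anchors and this window shows heads. By (3),
$$h'(\zeta_j,\zeta_{j+1})\ge h(\zeta_j,\zeta_{j+1})\ge\eta\lambda^5/2,$$
which proves the claim.

Define
$$\rho_j=\sum_{y\in E_j}h'(y),\qquad g_j(\omega)=\frac1{\rho_j}\sum_{y\in E_j}h'(y)\,\ell_y(\omega). \tag{8}$$
The factorization follows from (5). The stated dependence of $g_j$ on $\omega$ follows from the definition of $\ell_y$.

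We have $\eta\lambda^5/2\le\rho_j\le1$. Also, $\rho_jg_j(\omega)$ is the probability, given $\omega$, that a decoy started at $\zeta_j$ begins with a path in $E_j$. This probability is at most 1 and at least $\gamma h'(\zeta_j,\zeta_{j+1})$. Hence $\lambda^{16}/2\le g_j\le2\lambda^{-14}$. ∎

### A.5 Proof of Lemma 5

By (5) and (8), $Q_j(u,\cdot)$ has the following description. Draw $y\in E_j$ with probability $h'(y)/\rho_j$, run the $h^y$-chain from $u$, and record where it enters $V_{j+1}$. In particular, $Q_j$ is stochastic. Lemma 4 gives $Q_j\asymp P_j$. By (3) and Lemma 2(b), for $i\le j$ we have
$$(P_i\cdots P_{j-1})(\zeta_i,\zeta_j)\ge\lambda^5/2,\qquad(Q_i\cdots Q_{j-1})(\zeta_i,\zeta_j)\ge1/2. \tag{9}$$

**Step 1: the two kernels differ only near the anchors.** Let $\Delta_j(u,v)=|Q_j(u,v)-P_j(u,v)|$. We show that
$$\sum_v\Delta_j(u,v)\lesssim P_j(u,\zeta_{j+1}),\qquad\Delta_j(u,v)\lesssim P_j(\zeta_j,v). \tag{10}$$
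Say that two paths *meet* if they share a node before time $t_{j+1}$. Up to its entrance into $V_{j+1}$, a path that does not meet $y$ has the same weight under $h$ and $h^y$. In particular, the probability of meeting $y$ is the same under both kernels.

For the first bound, let $\omega$ be an $h$-chain from $u$, and let $Y'$ be an independent $h'$-chain from $\zeta_j$. Let $G'$ be the analogue of $G$ for $h'$. Then
$$\sum_v\Delta_j(u,v)\le\frac2{\rho_j}\Pr[\omega\text{ meets }Y',\ \zeta_{j+1}\in Y']=\frac2{\rho_j}\sum_p\Pr[\text{they first meet at }p]\,G'(p,\zeta_{j+1}).$$
Lemma 2, with both paths started at $p$, shows that $G'(p,q)\le2G(p,q)$. With $G$ in place of $G'$, the last sum is the probability that $\omega$ meets $Y'$ and then visits $\zeta_{j+1}$. This is at most $P_j(u,\zeta_{j+1})$, which proves the first bound.

For $v=\zeta_{j+1}$, the second bound follows from (9). For other $v$, put
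$$e_y(v)=\sum_{p\in y,\ p\ne\zeta_{j+1}}\Pr[\text{the }h\text{-chain from }p\text{ enters }V_{j+1}\text{ at }v\text{ without visiting }y\text{ again}].$$
Under either $h$ or $h^y$, the chain from $u$ meets $y$ and enters at $v$ with probability at most $e_y(v)$. To see this, decompose by the last meeting, and use $h^y(p,q)\le h(p,q)$ for $q\notin y$.

On the other hand, the $h^y$-chain from $\zeta_j$ visits each node of $y$ with probability at least $1/2$, and $h^y\ge\gamma h$. By the same decomposition, it enters at $v$ with probability at least $\gamma e_y(v)/2$. Averaging over $y$ gives
$$\Delta_j(u,v)\le\mathbb E\,e_y(v)\le\frac2\gamma Q_j(\zeta_j,v)\lesssim P_j(\zeta_j,v).$$

**Step 2: remove a common part.** Define
$$D_j(u,v)=\begin{cases}0&\text{if }u=\zeta_j\text{ or }v=\zeta_{j+1},\\ \max\{P_j(u,v)-2\Delta_j(u,v),\,0\}&\text{otherwise.}\end{cases}$$
Put $\hat P_j=P_j-D_j$ and $\hat Q_j=Q_j-D_j$. Where $D_j>0$, we have $\hat P_j=2\Delta_j$ and $\Delta_j\le\hat Q_j\le3\Delta_j$. Elsewhere, $\hat P_j=P_j$ and $\hat Q_j=Q_j$. So both matrices are nonnegative, and $\hat Q_j\asymp\hat P_j$.

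Outside row $\zeta_j$ and column $\zeta_{j+1}$, we have $\hat P_j\le2\Delta_j$. Combining this with (10) and $P_j(\zeta_j,\zeta_{j+1})\asymp1$ gives, for both $R=P$ and $R=Q$,
$$\sum_v\hat R_j(u,v)\asymp\hat R_j(u,\zeta_{j+1})\asymp P_j(u,\zeta_{j+1}),\qquad\max_u\hat R_j(u,v)\asymp\hat R_j(\zeta_j,v)\asymp P_j(\zeta_j,v). \tag{11}$$

**Step 3: expand the product.** Substitute $R_j=D_j+\hat R_j$, and group the terms by their first and last hatted factors:
$$\begin{aligned}R_\alpha\cdots R_\beta={}&D_\alpha\cdots D_\beta+\sum_iD_\alpha\cdots D_{i-1}\,\hat R_i\,D_{i+1}\cdots D_\beta\\&+\sum_{i<j}D_\alpha\cdots D_{i-1}\big[\hat R_iR_{i+1}\cdots R_{j-1}\hat R_j\big]D_{j+1}\cdots D_\beta .\end{aligned}$$
The middle factors in the bracket are stochastic. So the $(u,v)$ entry of the bracket is at most
$$\Big(\sum_{v'}\hat R_i(u,v')\Big)\max_{u'}\hat R_j(u',v).$$
It is also at least
$$\hat R_i(u,\zeta_{i+1})\cdot(R_{i+1}\cdots R_{j-1})(\zeta_{i+1},\zeta_j)\cdot\hat R_j(\zeta_j,v).$$
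By (9) and (11), both bounds are $\asymp P_i(u,\zeta_{i+1})P_j(\zeta_j,v)$, for either choice of $R$.

Thus the expansions for $P$ and $Q$ are comparable term by term, with one uniform constant. All terms are nonnegative, so the sums are comparable too. ∎

### A.6 Proof of Theorem 1

Lemma 3 gives the noise bound. The offsets are independent of the data, so it suffices to prove privacy for fixed offsets.

Fix $z$, $i$, $K$ and $x_K$. Let $i_-$ and $i_+$ be the nearest elements of $K\cup\{0,n+1\}$ below and above $i$. Let $W^-$ be the part of the trace at times at most $i_-$, and $W^+$ the part at times at least $i_+$. The coins are independent of $X$. So by the Markov property, the law of $(W^-,W^+)$ given $X_K=x_K$ and $X_i=x_i$ does not depend on $x_i$.

Condition on $X_K=x_K$, on $X_i=x_i$, and on $(W^-,W^+)$. For each of the two ranges $(i_-,i]$ and $(i,i_+)$, condition also on the first and last nodes of $W$ in that range, or on there being none.

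Suppose $p$ and $q$ are the first and last nodes in one range. Every window that contains $t(p)$ or $t(q)$ shows tails. So the section of $W$ from $p$ to $q$ is determined by the records strictly between $t(p)$ and $t(q)$, and by the coins of windows contained in that interval. The conditioning involves none of these variables. Therefore this section is an $h$-chain from $p$ conditioned to visit $q$, and the two sections are independent.

Call a node *special* if it is the last node of $W^-$, the first node of $W^+$, or an endpoint of one of the two sections. There are at most six special nodes. Each interval $[t_j,t_{j+1})$ is of one of four types.

1. *It contains the time of a special node.* There are at most six such intervals, and each has $g_j\asymp1$.
2. *It lies before the last node of $W^-$ or after the first node of $W^+$.* The product of these factors $g_j$ is a function $\Phi(W^-,W^+)$.
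3. *It lies strictly inside a single hop between two special nodes.* Then $g_j=1$.
4. *It lies strictly between the endpoints $p$ and $q$ of a section.*

For one section, let $\alpha,\dots,\beta$ be the indices of the fourth type, if there are any. Let $\nu$ be the law of the node at which the $h$-chain from $p$ enters $V_\alpha$. The conditional expectation of $g_\alpha\cdots g_\beta$ is
$$\frac{\sum_{u,v}\nu(u)\,(Q_\alpha\cdots Q_\beta)(u,v)\,G(v,q)}{\sum_{u,v}\nu(u)\,(P_\alpha\cdots P_\beta)(u,v)\,G(v,q)}.$$
By Lemma 5, this is $\asymp1$.

The output depends on $X$ only through $W$. Applying Lemma 4 and averaging over the extra conditioning, we obtain
$$\Pr[Z=z\mid X_i=x_i,\ X_K=x_K]\asymp\Big(\prod_j\rho_j\Big)\,\mathbb E\big[\Phi(W^-,W^+)\mid X_K=x_K\big].$$
The right side does not depend on $x_i$. So every likelihood ratio in Definition 1 is at most $\lambda^{-O(1)}$. Since $k/\delta\ge8$, this is at most $(k/\delta)^C$ for an absolute constant $C$.

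For the lower bound, let the records be independent and uniform, and take $K=\emptyset$. Sum the inequality
$$\Pr[Z_1=u\mid X_1=u]\le e^\varepsilon\Pr[Z_1=u\mid X_1=v]$$
over all pairs $u\ne v$. This gives $(k-1)(1-\delta)\le e^\varepsilon\delta$. Hence $e^\varepsilon\ge3k/(8\delta)\ge\sqrt{k/\delta}$. ∎

### A.7 Proof of Theorem 2

For $1<t<n$, let $d_t$ be the total variation distance between the laws of $Z_t$ given $X_t=1$ and given $X_t=2$. With probability $1/4$, we have $\{X_{t-1},X_{t+1}\}=\{1,2\}$. On this event, $X_t$ is uniform on $\{1,2\}$ given all the other records. So every estimator of $X_t$ errs with probability at least $(1-d_t)/8$, which forces $d_t\ge1/2$.

Choose a binary function $S_t$ of $Z_t$ with $\mathbb E[S_t\mid X_t=1]-\mathbb E[S_t\mid X_t=2]=d_t$. Let $\nu_0$ be the law of $(S_2,\dots,S_{n-1})$ given $X_1=0$, and let $\nu_1$ be its law given $X_1\ne0$. Then $\nu_0$ is a product measure. Under $\nu_1$,
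$$\operatorname{Cov}(S_t,S_{t+1})=d_td_{t+1}/8\ge1/32 .$$
Pinsker's inequality gives $I_{\nu_1}(S_t;S_{t+1})\ge1/512$.

BDP with $i=1$ and $K=\emptyset$ implies $\nu_1\le e^\varepsilon\nu_0$. Relative entropy with respect to a product measure is superadditive. Summing over $\lfloor(n-2)/2\rfloor$ disjoint adjacent pairs gives
$$\varepsilon\ge D(\nu_1\|\nu_0)\ge\sum_{\text{pairs}}I_{\nu_1}(S_t;S_{t+1})\ge\frac{n-3}{1024}.\qquad∎$$

### A.8 Proof of Theorem 3

We may assume that the outputs are bits. For $s\in\{0,1\}$ and $w\in[0,1]^m$, let $\mathcal L(s,w)$ be the law of the output when the odd records equal $s$ and the even records are independent with means $w$.

Choose an adversary with target $X_1$ at random, treating the even records independently. Record $2j$ is unknown with probability $\alpha_j$, known to be 1 with probability $\beta_j\le1-\alpha_j$, and otherwise known to be 0. No odd record is known. Averaging Definition 1 over this choice shows that
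$$\mathcal L(1,\beta+\alpha/2)\quad\text{and}\quad\mathcal L(0,\beta+\alpha/4)$$
agree pointwise within a factor $e^\varepsilon$.

Taking $\alpha_j=1/2$ and $\beta_j=1/4$ compares $\mathcal L(1,\frac12\mathbf 1)$ with $\mathcal L(0,\frac38\mathbf 1)$. For $\sigma\in\{\pm1\}^m$, taking $\alpha_j=\frac12+\frac{\sigma_j}4$ and $\beta_j=\frac14-\frac{\sigma_j}{16}$ compares $\mathcal L(0,\frac38\mathbf 1)$ with $\mathcal L(1,\frac12\mathbf 1+\frac\sigma{16})$. Hence
$$\mathcal L\big(1,\tfrac12\mathbf 1+\tfrac\sigma{16}\big)\le e^{2\varepsilon}\,\mathcal L\big(1,\tfrac12\mathbf 1\big).$$

Draw $\sigma$ uniformly, set the odd records to 1, and draw the even records with means $\frac12\mathbf 1+\frac\sigma{16}$. The last inequality gives $I(\sigma;Z)\le2\varepsilon$. The data has the same law as $X$ given $S=1$, so each record is released incorrectly with probability at most $1/4$.

Since $\mathbb E[\sigma_j\mid X]=(2X_{2j}-1)/8$, we get $\mathbb E[\sigma_j(2Z_{2j}-1)]\ge1/16$. Pinsker's inequality then gives $I(\sigma_j;Z)\ge1/512$. The $\sigma_j$ are independent, so $2\varepsilon\ge I(\sigma;Z)\ge m/512$. ∎

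The information-theoretic inequalities used in A.7 and A.8 can be found in [6].
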